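\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{font=\textnormal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oob}{\mathrm{oob}}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Random forests for time series: validity of out-of-bag errors and prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a random forest is fitted to lagged values of a time series, a response that is left out of the bootstrap sample remains in the training data as an input of later observations. For general bagged estimators this invalidates the out-of-bag error. We prove that it does not do so for random forests. We first establish an inequality, valid for arbitrary data, which bounds the influence of temporal neighbors on out-of-bag predictions of trees. We then show, for stationary absolutely regular series with continuous distributions and light-tailed responses, that the out-of-bag error estimates the forecast risk, that out-of-bag residuals give asymptotically exact prediction intervals, and that out-of-bag tuning asymptotically attains the smallest risk over all leaf sizes. The results cover Breiman's algorithm with the ordinary bootstrap and fully grown CART trees. The number of lags may be misspecified, and the forest need not be consistent.
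\end{abstract}

\section{Introduction}
Random forests \cite{breiman01} are widely used for forecasting. One chooses a number of lags $p$, forms the pairs
\begin{equation}\label{lags}
Z_t=(X_t,Y_t),\qquad X_t=(Y_{t-1},\dots,Y_{t-p}),\qquad t=1,\dots,T,
\end{equation}
and runs the algorithm as if they were independent. Davis and Nielsen \cite{DN} gave a justification of this practice. Building on \cite{WW}, they proved consistency in the nonlinear autoregression $Y_t=f(X_t)+\varepsilon_t$ for forests with no bootstrap step, balanced splits, and a minimum leaf size $k$ satisfying $k/(\log T)^4\to\infty$. Other work treats weakly dependent data \cite{goehry20} and quantiles \cite{SNS}, or replaces the ordinary bootstrap by a block bootstrap \cite{goehry23} or by random weights \cite{ZLZ}. Consistency does not tell the forecaster how accurate a fitted forest is, how to attach an interval to its forecast, or how to choose $k$ and $p$. The two choices are pointed out as difficulties in \cite[Remark~2.3 and Section~4]{DN}.

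In regression, all of these questions are answered with out-of-bag predictions \cite{breiman96}. The out-of-bag prediction of $Y_t$ is the average over those trees whose bootstrap sample omits $Z_t$. For independent data this is a form of leave-one-out cross-validation, and prediction intervals based on it are studied in \cite{KXB,ZZNN}.

For time series there are two objections. The neighbors of $Z_t$ are dependent on it, and the omitted value $Y_t$ is itself a coordinate of each of $X_{t+1},\dots,X_{t+p}$. Section~\ref{examples} exhibits a bagged estimator whose out-of-bag error on white noise is $e^{-2}$ times the smallest attainable risk. The usual advice is therefore to delete a whole block around each test point \cite{BCN} and to distrust out-of-bag scores \cite{LdP}. The positive results that we know for leaving out single pairs rely on a correctly specified model and accurate estimation of it; see \cite{BHK,BN} for cross-validation and \cite{XX} for intervals based on bootstrap ensembles. Such arguments cannot cover forests with default settings, which may be inconsistent even for independent data \cite{deep}. Split conformal prediction needs no model under mixing \cite{OORR}, but it withholds a stretch of the series from training.

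In this paper we show that out-of-bag evaluation of random forests needs no correction for serial dependence. The reason is that a tree forgets: once $X_t$ and $X_{t+1}$ have been sent to different nodes, $Z_{t+1}$ plays no further part in the prediction at $X_t$. If $o(T)$ splits suffice to separate most neighbors, these splits carry only $o(T)$ bits, which is too little to bias a positive fraction of the $T$ out-of-bag predictions. This argument does not require individual splits to be stable under changes of the data. The remaining task is to verify that fully grown CART trees separate neighbors this quickly, in spite of their preference for cutting off a few extreme points \cite[Section~11.8]{BFOS}; see also \cite{CKT,XCT}. We do so using the randomness of the bootstrap. We also borrow four established ideas: counting data-dependent partitions \cite{LN}, decoupling by random selection \cite{dlPG}, the stability of bagging \cite{SBW}, and the second moment analysis of deleted estimates \cite{DW}. Stability of bagging is not enough by itself, since it allows a bounded number of observations to be influential at each test point, and these could be its neighbors.

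Section~\ref{trees} defines the trees and states the inequality for arbitrary data (Theorem~\ref{leak}). Section~\ref{forests} contains the main result (Theorem~\ref{main}) and its application to tuning (Corollary~\ref{tuning}). Section~\ref{examples} gives two counterexamples, and all proofs are in Section~\ref{proofs}.

\section{Insensitivity of bagged trees to neighboring observations}\label{trees}
In this section $Z_t=(X_t,Y_t)\in\R^p\times\R$, $t=1,\dots,T$, are arbitrary fixed points, which we call rows. A bootstrap sample consists of $T$ uniform draws with replacement, and $w_t$ is the number of times row $t$ is drawn. The row is in-bag if $w_t>0$. The weight of $A\subseteq\R^p$ is $W(A)=\sum_tw_t\one_A(X_t)$.

A tree starts from the root $\R^p$. Each node $A$ is either declared a leaf or split into $\{x\in A:x_i\le\theta\}$ and $\{x\in A:x_i>\theta\}$, both of positive weight. The prediction in a leaf $A$ is
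\[
G(x)=\bar Y_A:=\frac1{W(A)}\sum_{t=1}^Tw_tY_t\one_A(X_t),\qquad x\in A .
\]
Throughout, the growing rule is \emph{local}. This means that the decision at a node is a measurable function of the unordered bootstrap sample in that node, the address of the node (its sequence of left and right turns), $T$, and an independent random element $\Theta$. Breiman's trees and extremely randomized trees \cite{GEW} are local, with stopping based on node size, depth or impurity decrease.

Write $\E_*$ for expectation over $(w,\Theta)$. For a bounded measurable $\psi\colon\R\to\R$ and a proper subset $S$ of $\{1,\dots,T\}$, put
\[
F_S(x)=\E_*[\psi(G(x))\mid w_s=0\text{ for all }s\in S].
\]
The function $F_S$ depends only on the rows outside $S$. If $\psi$ is the identity on an interval containing the responses, then $F_\emptyset$ is the infinite forest and $F_{\{t\}}(X_t)$ is its out-of-bag prediction. We compare the latter with the predictions obtained by leaving out
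\[
S_t=\{s:|s-t|\le h\}\qquad\text{or}\qquad S_t^+=\{s:t\le s\le t+h\},
\]
where indices are restricted to $\{1,\dots,T\}$.

A \emph{pruning} of a tree is a partition obtained by stopping its growth early at some nodes. Row $t$ is \emph{in contact} in a pruning if the cell containing $X_t$ is not a leaf of the full tree and contains some $X_s$ with $0<|s-t|\le h$. Let $\kappa(J,h)$ be the smallest fraction of rows in contact among all prunings with at most $J$ cells.

\begin{theorem}\label{leak}
There is a universal constant $C$ such that, for all data, all local rules, $|\psi|\le1$, $h\ge1$, $T\ge2h+2$ and $1\le J\le T$,
\[
\frac1T\sum_{t=1}^T|F_{\{t\}}(X_t)-F_{S_t}(X_t)|\le Ch^2e^{2h}\biggl(\E_*\kappa(J,h)+\sqrt{\frac JT\log\frac{4epT}J}\biggr).
\]
The same bound holds with $S_t^+$ in place of $S_t$.
\end{theorem}

\begin{remark}\label{largeleaves}
If every leaf has weight at least $k$, then $\kappa(\lfloor T/k\rfloor,h)=0$. For fixed $h$ the bound is then of order $\sqrt{\log(4epk)/k}$, whatever the data and the splitting criterion. In general $\kappa$ can be computed from the fitted trees.
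\end{remark}

\section{Validity of out-of-bag evaluation of forests}\label{forests}
Let $G_1,\dots,G_B$ be trees grown from independent copies $(w^b,\Theta^b)$ of $(w,\Theta)$. Put $U_{tb}=\one\{w_t^b=0\}$ and $B_t=\sum_bU_{tb}$. The forest and its out-of-bag predictions are
\[
\hat f(x)=\frac1B\sum_{b=1}^BG_b(x),\qquad \hat f_t^\oob=\frac1{B_t}\sum_{b=1}^BU_{tb}G_b(X_t),
\]
with $0/0=0$. We consider local rules of three kinds.
\begin{enumerate}[(i)]
\item\label{r1} Every leaf has weight at least $k=k_T$, where $k_T\to\infty$.
\item\label{r2} Every child has at least a fixed fraction $\alpha>0$ of the weight of its parent.
\item\label{r3} (CART.) For some $k=k_T\ge1$, call a split admissible if both children have weight at least $k$. Every split of a node $A$ into $A_L,A_R$ is admissible, and among the admissible splits in the same direction it maximizes the impurity decrease
\begin{equation}\label{cart}
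\frac{W(A)}{W(A_L)W(A_R)}\Bigl(\sum_{t:X_t\in A_L}w_t(Y_t-\bar Y_A)\Bigr)^2 .
\end{equation}
\end{enumerate}
Breiman's algorithm is of kind \ref{r3} for every number of candidate directions and every leaf size, including $k=1$. The consistency theorem of \cite{DN} imposes versions of both \ref{r1} and \ref{r2}.

The rows are now random and independent of the randomization of the trees. Let $\beta(h)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge h}$ and the product of their laws. The dimension $p$ is fixed, and we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The sequence $(Z_t)_{t\in\mathbb Z}$ is strictly stationary and $\beta(h)\to0$.
\item\label{A2} The vector $Z_1$ has a Lebesgue density, and $\PP(X_{s,i}=X_{t,i})=0$ for $s\ne t$ and $i=1,\dots,p$.
\item\label{A3} Either $Y_1$ is bounded, or $Y_1$ has moments of all orders and $\beta(h)$ decays geometrically.
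\item\label{A4} The rule is of kind \ref{r1}, \ref{r2} or \ref{r3}, and $B=B_T\to\infty$ at any rate.
\end{enumerate}
Under the conditions on $f$ and the noise in \cite{DN}, the autoregression is geometrically ergodic, its finite-dimensional distributions have densities, and its tails are sub-exponential. Hence the rows \eqref{lags} satisfy \ref{A1}--\ref{A3} for every $p$, whether or not it is the true order. The assumptions do not involve a model, however. They allow heteroskedastic and autocorrelated errors, inputs from other series, and responses that are sums over overlapping periods.

Let $Z=(X,Y)$ be a copy of $Z_1$ independent of everything else. Write $\pi$ for its law and $\mu$ for the law of $X$. The risk of the fitted forest and its out-of-bag error are
\[
R_T=\int(y-\hat f(x))^2\,d\pi(x,y),\qquad R_T^\oob=\frac1T\sum_{t=1}^T(Y_t-\hat f_t^\oob)^2 .
\]
For a function $F$, let $Q_F(r)=\pi\{(x,y):y-F(x)\le r\}$. Let $\hat Q$ be the empirical distribution function of the residuals $Y_t-\hat f_t^\oob$, and put $\hat q_a=\inf\{r:\hat Q(r)\ge a\}$.

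\begin{proposition}\label{separate}
Under \ref{A1}--\ref{A4}, $\E\kappa(\lceil\delta T\rceil,h)\to0$ for all $\delta\in(0,1)$ and $h\ge1$.
\end{proposition}

Together with Theorem~\ref{leak}, this leads to our main result. It concerns both the independent test point $Z$ and the actual next observation $Z_{T+1}$.

\begin{theorem}\label{main}
Under \ref{A1}--\ref{A4}, the following hold as $T\to\infty$.
\begin{enumerate}[(a)]
\item The out-of-bag error estimates the forecast risk:
\[
\E|R_T^\oob-R_T|\longrightarrow0\qquad\text{and}\qquad\E(Y_{T+1}-\hat f(X_{T+1}))^2-\E R_T\longrightarrow0 .
\]
\item We have $\sup_r|\hat Q(r)-Q_{\hat f}(r)|\to0$ in probability and, for $0<a<b<1$,
\[
\PP\bigl(\hat f(X_{T+1})+\hat q_a\le Y_{T+1}<\hat f(X_{T+1})+\hat q_b\bigr)\longrightarrow b-a .
\]
\end{enumerate}
\end{theorem}

For tuning, consider forests of kind \ref{r3} indexed by $(k,v)$. Here $k\in\{1,\dots,T\}$ is the minimum leaf size, and $v$ ranges over a fixed finite set. For example, $v$ may specify the number of candidate directions and which of the $p$ lags may be used. All these forests are grown on the same $B$ bootstrap samples.

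\begin{corollary}\label{tuning}
Under \ref{A1}--\ref{A4}, $\E\max_{k,v}|R_T^\oob(k,v)-R_T(k,v)|\to0$. Consequently, a minimizer $(\hat k,\hat v)$ of the out-of-bag error satisfies
\[
\E\bigl[R_T(\hat k,\hat v)-\min_{k,v}R_T(k,v)\bigr]\longrightarrow0 .
\]
\end{corollary}

\begin{remark}
We do not claim that $\hat f$ converges to the conditional mean, or even that $R_T$ has a limit. The coverage in Theorem~\ref{main} is unconditional, and no rate of convergence is given. For a strongly persistent series of moderate length, many rows may be in contact, and the out-of-bag error may then still be too small.
\end{remark}

\section{Two counterexamples}\label{examples}
The first example shows that Theorem~\ref{main} does not hold for bagging in general. Let the $Y_t$ be independent and uniform on $[-1,1]$, and use \eqref{lags} with $p=2$. Then \ref{A1}--\ref{A3} hold. Replace the tree by the estimator that returns $X_{s,1}$ if some in-bag row $s$ has $X_{s,2}=x_1$, and zero otherwise. It vanishes almost surely at $X$, so $R_T=1/3$, the smallest possible risk. At $X_t$ it returns $Y_t$ if row $t+1$ is in-bag, and zero otherwise. The out-of-bag residuals are thus asymptotically $e^{-1}Y_t$, and $R_T^\oob\to e^{-2}/3$ in probability.

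The second example shows that the exclusion of ties in \ref{A2} cannot be dropped. Take $p=1$. Let $Z_t=Z_{t-1}$ with probability $r<1$, and otherwise draw $Z_t$ uniformly from $[-1,1]^2$. Grow CART trees until each leaf contains one distinct in-bag point. If row $t$ belongs to a run of $m$ equal rows and is out-of-bag, then $G(X_t)=Y_t$ with asymptotic probability at least $1-e^{-(m-1)}$. Hence $\limsup_T\E R_T^\oob\le4\E e^{-(m-1)}$, which tends to zero as $r\uparrow1$, whereas $R_T\ge1/3$.

\section{Proofs}\label{proofs}
Constants denoted by $C$ may change between occurrences and never depend on $T$ or $B$. The bootstrap weights are distributed as independent Poisson$(1)$ variables conditioned to have sum $T$, an event of probability at least $1/(e\sqrt T)$. Writing $\E_0$ for expectation under independent Poisson weights, we therefore have
\begin{equation}\label{poisson}
\E_*\xi\le e\sqrt T\,\E_0\xi\qquad\text{for every }\xi=\xi(w,\Theta)\ge0 .
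\end{equation}
By a \emph{configuration} we mean a binary tree, a direction at each internal node, and a partition of $\{1,\dots,T\}$ into nonempty cells at the terminal nodes that can be produced by splitting $X_1,\dots,X_T$ in those directions.

\begin{lemma}\label{count}
Let $1\le J\le T$. There are at most $(4epT/J)^J$ configurations with at most $J$ cells. Moreover, let $\mathcal C_J$ be the class of unions of at most $J$ leaves of a tree of any size. Then $\mathcal C_J$ picks out at most $\exp(C\sqrt{JT})$ subsets of any $T$ points, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
A configuration with $j$ cells is determined by its shape, its directions and the sizes of its cells. This leaves at most $(4p)^{j-1}\binom{T-1}{j-1}$ possibilities, and $\sum_{j\le J}\binom Tj\le(eT/J)^J$.

Given $j\le J$ leaves of a tree, discard every split that does not have selected leaves on both sides. What remains is a tree with $j$ cells, each containing one selected leaf, which can be cut out by $2p$ further splits. Discard also the splits with none of the $T$ points on one side. The subset picked out is then a union of cells of a configuration with at most $J'=\min\{T,(2p+1)J\}$ cells. There are at most $(8epT/J')^{J'}\le\exp(C\sqrt{JT})$ such unions.
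\end{proof}

\begin{proof}[Proof of Theorem~\ref{leak}]
We treat both choices at once and denote the omitted set by $S_t$. The indices outside $h<t\le T-h$ contribute at most $4h/T$, so we restrict all sums to this range. Put $\ell=2h+1$ and $d=|S_t|-1\in\{h,2h\}$. Let $\sigma_t$ be the sign of $F_{S_t}(X_t)-F_{\{t\}}(X_t)$, which does not depend on $(w,\Theta)$. Define
\[
U_t=\one\{w_t=0\},\qquad V_t=\one\{w_s=0\text{ for all }s\in S_t\setminus\{t\}\}-e^{-d},
\]
and $D=\sum_t\sigma_t\psi(G(X_t))U_tV_t$. Since $|(1-a/T)^T-e^{-a}|\le1/T$ for $0\le a\le T$,
\begin{equation}\label{Dlower}
\E_*D\ge e^{-d-1}\sum_t|F_{S_t}(X_t)-F_{\{t\}}(X_t)|-2 .
\end{equation}

Let $\mathcal P$ be the set of configurations with at most $J$ cells in which each cell is either marked open or labeled by a multiple of $J/T$ in $[-1,1]$. This set does not depend on $(w,\Theta)$, and $|\mathcal P|\le(4epT/J)^{2J}$ by Lemma~\ref{count}. Fix $\Pi\in\mathcal P$. If $t$ is in a labeled cell, let $\psi_t^\Pi$ be the label. If $t$ is in an open cell, run the growing rule from the address of that cell on its in-bag rows, and let $\psi_t^\Pi$ be $\psi$ of the resulting prediction at $X_t$ (zero if there are no in-bag rows).

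Divide the rows into \emph{groups}: each open cell is a group, and each remaining row is a group by itself. Then $\psi_t^\Pi U_t$ depends only on $\Theta$ and the weights in the group of $t$. Call $t$ \emph{free} if its group contains no other element of $S_t$, and put
\[
D_\Pi=\sum_{t\text{ free}}\sigma_t\psi_t^\Pi U_tV_t .
\]
Take a pruning of the actual tree that attains $\kappa(J,h)$. Label the cells that are leaves by the rounded value of $\psi(G)$, and mark the others open. By locality, $|\psi_t^\Pi-\psi(G(X_t))|\le J/T$ for all $t$, and rows that are not free are in contact. Therefore
\begin{equation}\label{Dupper}
D\le T\kappa(J,h)+J+\max_{\Pi\in\mathcal P}D_\Pi .
\end{equation}

To bound $D_\Pi$ for fixed $\Pi$, color the groups independently, red with probability $1/\ell$ and blue otherwise, and draw a uniform residue modulo $\ell$. Call a free row $t$ \emph{active} if it has this residue, its group is red, and all rows of $S_t\setminus\{t\}$ are blue. This has probability $a_t\ge\ell^{-2}(1-1/\ell)^{\ell-1}\ge(e\ell^2)^{-1}$. Thus $D_\Pi$ is the average over colors and residues of
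\[
\sum_{t\text{ active}}a_t^{-1}\sigma_t\psi_t^\Pi U_tV_t .
\]
Use Poisson weights, and condition on the colors, the residue, $\Theta$ and the red weights. The coefficients of the $V_t$ are then fixed. The $V_t$ are centered and independent, because they depend on disjoint sets of blue weights. Hoeffding's lemma and Jensen's inequality give $\E_0e^{\lambda D_\Pi}\le\exp(\lambda^2\ell^4T)$ for $\lambda>0$. By \eqref{poisson},
\[
\E_*\max_\Pi D_\Pi\le\inf_{\lambda>0}\frac{\log(e\sqrt T|\mathcal P|)+\lambda^2\ell^4T}\lambda\le2\ell^2\sqrt{3TJ\log(4epT/J)} .
\]
Combining this with \eqref{Dlower} and \eqref{Dupper} proves the theorem.
\end{proof}

From now on \ref{A1}--\ref{A4} are in force. In particular, $(Z_t)$ is ergodic. For integrable $g$ we have $T^{-1}\sum_tw_tg(Z_t)\to\E g(Z)$ in probability, by the ergodic theorem, truncation and Chebyshev's inequality. Rectangles have finite bracketing numbers, so
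\begin{equation}\label{GC}
\sup_A\Bigl|\frac1T\sum_{t=1}^Tw_tY_t^j\one_A(X_t)-\E[Y^j\one_A(X)]\Bigr|\longrightarrow0,\qquad j=0,1,
\end{equation}
in probability, where $A$ ranges over all rectangles. Given $\epsilon>0$, call a node \emph{large} if $\mu(A)\ge\epsilon$. The next lemma shows that CART cannot remove a positive fraction of the sample from large nodes a few points at a time.

\begin{lemma}\label{depth}
For a rule of kind \ref{r3} and every $\epsilon>0$, the maximal depth of a large node is $o_p(T)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$. We show that every path of large nodes has at most $C\gamma T+o_p(T)$ steps, where $C$ depends only on $p$.

\emph{Choice of constants.} Choose an integer $m\ge1/\gamma$ with $\PP(|Y|>m)\le\gamma$, and put $\lambda=\sqrt{2m}\,(m+1+\E|Y|/\epsilon)$. Let $\mu_i$ be the law of $X_{1,i}$. By \ref{A2} there is $c>0$ such that, for all $i$,
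\begin{equation}\label{flat}
(\mu_i\otimes\mathrm{Leb})(E)\le2pc\quad\Longrightarrow\quad\PP((X_{1,i},Y_1)\in E)\le\gamma .
\end{equation}
Next, there is $\eta>0$ such that for all sufficiently large $n$, all $u\in\R$, and all finite real sequences $(a_l)$ with at least $\gamma n/2$ terms of modulus at least $c$, independent Poisson weights satisfy
\begin{equation}\label{anti}
\PP_0\Bigl(\Bigl|u+\sum_lw_la_l\Bigr|>4\lambda\sqrt n\Bigr)\ge\eta .
\end{equation}
Indeed, let $\xi_l=w_l-w_l'$ for an independent copy $w'$. The probability is at least $\frac12\PP(|\sum_l\xi_la_l|>8\lambda\sqrt n)$. By the contraction principle \cite[Theorem~4.4]{LT}, multiplying independent symmetric summands by constants in $[-1,1]$ increases the tail of the modulus of their sum by a factor of at most two. We thus get the lower bound $\frac14\PP(c|\xi_1+\dots+\xi_{\lceil\gamma n/2\rceil}|>8\lambda\sqrt n)$, which has a positive limit by the central limit theorem.

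Choose $L$ with $(1-\eta)^L\le\gamma$, and integers $0=n_0<n_1<\dots<n_L=N$ such that $n_1\ge m$, \eqref{anti} holds for $n\ge n_1$, and $n_r\ge2(n_{r-1}+1)/\gamma$. Then $\sum_{r\ge1}1/n_r\le\gamma$.

Finally, divide each axis into $K>1/\epsilon$ intervals of marginal probability $1/K$, called bins. The \emph{type} $\tau$ of a node records the first and last bin met by each of its sides. We call these the end bins. Let $A_\tau$ be the smallest union of grid boxes containing the node, and put $y_\tau=\E[Y\mid X\in A_\tau]$. Only types of large nodes are considered. Since $\mu(A_\tau\setminus A)\le2p/K$, we can take $K$ so large that, by \eqref{GC}, with probability tending to one all large nodes satisfy
\begin{equation}\label{good}
W(A)\ge\epsilon T/2,\qquad|\bar Y_A|\le1+\E|Y|/\epsilon,\qquad|\bar Y_A-y_\tau|\le\lambda/(2\sqrt N).
\end{equation}
By \ref{A2} we can also ensure that, for $i\ne j$,
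\begin{equation}\label{corner}
(\mu_i\otimes\mu_j)(E)\le2p/K\quad\Longrightarrow\quad\PP((X_{1,i},X_{1,j})\in E)\le\frac\gamma{p(N+1)} .
\end{equation}
We work on the event \eqref{good} with $T$ large. There are finitely many types and sets of types, so all $o_p(T)$ terms below are uniform over paths.

\emph{Small steps.} Each step of a path of large nodes discards a sibling. These siblings are disjoint. At most $\gamma T$ of them have weight above $m$, and at most $\gamma T+o_p(T)$ contain a row with $|Y_t|>m$. End bins only move inwards, so the path has at most $pK$ types and fewer than $pK$ changes of type. Call a step \emph{small} if it is in none of these three categories. It suffices to count the small steps that split in a given direction $i$ and discard the left child, the right child being symmetric.

Order all rows by their $i$-th coordinate, without ties by \ref{A2}, and let $t[1],t[2],\dots$ be the successors of row $t$. For a type $\tau$, let $E_\tau$ be the set of rows whose $i$-th coordinate is in the first bin of $\tau$ in that direction. Then $|E_\tau|=T/K+o_p(T)$. A row in $E_\tau$ is a \emph{corner row} if one of its other coordinates is in an end bin, and \emph{interior} if all its other coordinates lie strictly between the end bins. Put $a_s=Y_s-y_\tau$ for interior rows and $a_s=0$ otherwise, and let $I_\tau=\{s:|a_s|\ge c\}$.

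Consider a small step from a node $A$ of type $\tau$. Its \emph{anchor} is the last in-bag row $t$ of the discarded child. Different steps have different anchors, and $t\in E_\tau$ because the type does not change. We set aside four kinds of anchors.
\begin{enumerate}[(1)]
\item Those among the last $N$ rows of their bin. There are at most $KN$.
\item Those for which one of $t,t[1],\dots,t[N]$ is a corner row. For each $j\ne i$, the types of the path give at most $2pK$ corner squares in the $(i,j)$-plane. By \eqref{corner} there are at most $\gamma T+o_p(T)$ such anchors.
\item Those with $|Y_t-y_\tau|<c$. They satisfy $(X_{t,i},Y_t)\in E$, where $E$ is a union of at most $pK$ rectangles of $\mu_i\otimes\mathrm{Leb}$ measure $2c/K$. By \eqref{flat} there are at most $\gamma T+o_p(T)$. All remaining anchors belong to $I_\tau$.
\item Those that are \emph{sparse}, meaning that for some $n\le N$ fewer than $\gamma(n+1)$ of the rows $t,t[1],\dots,t[n]$ belong to $I_\tau$. Going from left to right, we can cover the sparse anchors of type $\tau$ by disjoint intervals of this form inside $E_\tau$. So there are at most $\gamma|E_\tau|$ for each type.
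\end{enumerate}

\emph{The remaining anchors.} By \eqref{cart} and \eqref{good}, a small step has impurity decrease at most $\lambda^2$. By optimality, every admissible split of $A$ in direction $i$ therefore satisfies
\begin{equation}\label{cusum}
\Bigl|\sum_{s:X_s\in A_L}w_s(Y_s-\bar Y_A)\Bigr|\le\lambda\sqrt{W(A_L)} .
\end{equation}
Call $t$ \emph{heavy} if $\sum_{l\le n_r}w_{t[l]}>2n_r$ for some $r\in\{1,\dots,L\}$. Suppose that a remaining anchor $t$ is not heavy. The split just after $t[n_r]$ is admissible, since its left child contains the in-bag rows of the discarded child and its right child has weight at least $\epsilon T/2-m-2N\ge m\ge k$. Among $t[1],\dots,t[N]$, the rows in $A$ are exactly the interior ones. Apply \eqref{cusum} to this split and to the chosen split, subtract, and replace $\bar Y_A$ by $y_\tau$ using \eqref{good}. This gives
\begin{equation}\label{slow}
\Bigl|\sum_{l\le n_r}w_{t[l]}a_{t[l]}\Bigr|\le\lambda\bigl(\sqrt{m+2n_r}+\sqrt m+\sqrt{n_r}\bigr)\le4\lambda\sqrt{n_r},\qquad r=1,\dots,L .
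\end{equation}

Neither heaviness nor \eqref{slow} refers to the tree. Fix the data, a type $\tau$, and a row $t\in I_\tau$ that has $N$ successors in $E_\tau$ and is not sparse. Each block $\{t[l]:n_{r-1}<l\le n_r\}$ contains at least $\gamma(n_r+1)-(n_{r-1}+1)\ge\gamma n_r/2$ elements of $I_\tau$. Under Poisson weights, successive use of \eqref{anti} shows that \eqref{slow} has probability at most $(1-\eta)^L\le\gamma$. By Chebyshev's inequality, $t$ is heavy with probability at most $\sum_r1/n_r\le\gamma$.

Changing one weight changes the number of such rows that are heavy or satisfy \eqref{slow} by at most $N$. By the bounded differences inequality and \eqref{poisson}, this number is at most $2\gamma|E_\tau|+T^{2/3}$ except with bootstrap probability $e\sqrt T\exp(-2T^{1/3}/N^2)$. Summing over the at most $pK$ types of the path and the $2p$ directions and sides, we find that the path has at most $2\gamma T+2p(2+3p)\gamma T+o_p(T)$ steps.
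\end{proof}

\begin{proof}[Proof of Proposition~\ref{separate}]
For kind \ref{r1}, use Remark~\ref{largeleaves}. For kind \ref{r2}, \eqref{GC} shows that the depth of large nodes is bounded by a constant with probability tending to one. For kind \ref{r3} it is $o_p(T)$ by Lemma~\ref{depth}. The large nodes lie on at most $1/\epsilon$ paths from the root. Hence the pruning that retains exactly the splits of large nodes has $o_p(T)$ cells, and each of its cells is a leaf or has $\mu$-measure below $\epsilon$. Writing $[x,x']$ for the smallest closed rectangle containing $x$ and $x'$, we obtain
\[
\limsup_{T\to\infty}\E\kappa(\lceil\delta T\rceil,h)\le\sum_{0<|j|\le h}\PP\bigl(\mu([X_0,X_j])<\epsilon\bigr).
\]
Almost surely, all sides of $[X_0,X_j]$ have positive length, and its corner $X_0$ is a Lebesgue density point of the set where the density of $\mu$ is positive. Thus $\mu([X_0,X_j])>0$, and the result follows on letting $\epsilon\downarrow0$.
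\end{proof}

Theorem~\ref{leak} and Proposition~\ref{separate}, with $\delta\downarrow0$ after $T\to\infty$, imply that for fixed $h$ and bounded $\psi$,
\begin{equation}\label{noleak}
\frac1T\sum_{t=1}^T\E\bigl[|F_{\{t\}}(X_t)-F_{S_t}(X_t)|+|F_{\{t\}}(X_t)-F_{S_t^+}(X_t)|\bigr]\longrightarrow0 .
\end{equation}
We also need to delete blocks unrelated to the test point. The first part of the next lemma is a block version of the stability of bagging in \cite{SBW}. The second part moves the end of the series to its interior.

\begin{lemma}\label{stable}
Let $|\psi|\le1$ and $T\ge24h^2$.
\begin{enumerate}[(a)]
\item For all data, all $x$ and all $S$ with $|S|\le2h+1$,
\[
\frac1T\sum_{t=1}^T|F_{S\cup S_t}(x)-F_S(x)|\le\frac{Che^{2h}}{\sqrt T},
\]
with $C$ universal. The same holds for $S_t^+$.
\item For $1\le t\le T-h$ and $t'=T-h+1-t$, the laws of $(Z_t,F_{S_t^+})$ and $(Z_{T+1},F_{S_{t'}^+})$ are within $2\beta(h)$ in total variation.
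\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the weights in $S$ being zero, so that the draws are uniform on the other rows. Let $\chi_t$ indicate that all weights in $S_t$ vanish. Its mean is at least $(1-\frac{2h+1}{T-2h-1})^T\ge e^{-2h-2}$. Indicators of disjoint blocks have nonpositive covariance, since $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$. So the sum of the $\chi_t$ over any set of indices has variance at most $(4h+1)T$. Applying the Cauchy--Schwarz inequality separately to the positive and negative covariances gives
\[
\sum_t|\Cov(\psi(G(x)),\chi_t)|\le2\sqrt{(4h+1)T}.
\]
Each covariance is $F_{S\cup S_t}(x)-F_S(x)$ times the mean of $\chi_t$. The proof for $S_t^+$ is identical.

(b) In both cases the retained rows consist of the $t-1$ rows immediately before the test row and a second stretch of $T-t-h$ consecutive rows. The second stretch is at distance more than $h$ from the first stretch and the test row. Replacing it by an independent copy costs at most $\beta(h)$ in each case. The two laws then agree, by stationarity and because the rule ignores the order of the rows.
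\end{proof}

\begin{lemma}\label{core}
Fix a bounded $\psi$.
\begin{enumerate}[(a)]
\item If $\phi(z,u)$ is bounded, measurable, and Lipschitz in $u$ uniformly in $z$, then
\[
\E\Bigl|\frac1T\sum_{t=1}^T\phi(Z_t,F_{\{t\}}(X_t))-\int\phi(z,F_\emptyset(x))\,d\pi(z)\Bigr|\longrightarrow0 .
\]
\item If $\Phi(z,u,F)$ is bounded, measurable, and uniformly continuous in $(u,F)\in\R\times L^1(\mu)$ uniformly in $z$, then
\[
\E\Phi(Z_{T+1},F_\emptyset(X_{T+1}),F_\emptyset)-\E\Phi(Z,F_\emptyset(X),F_\emptyset)\longrightarrow0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we fix $h$, let $T\to\infty$, and then let $h\to\infty$.

(a) Put $\Delta_t(S)=\phi(Z_t,F_S(X_t))-\int\phi(z,F_S(x))\,d\pi(z)$. By \eqref{noleak} and Lemma~\ref{stable}(a), it suffices to bound $T^{-1}\sum_t\Delta_t(S_t)$. Lemma~\ref{stable}(a), applied with $S=S_t$ and with $S=S_s$, gives
\[
\E\Bigl(\frac1T\sum_t\Delta_t(S_t)\Bigr)^2=\frac1{T^2}\sum_{s,t}\E[\Delta_s(S_s\cup S_t)\Delta_t(S_s\cup S_t)]+o(1).
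\]
Suppose $|s-t|>2h+1$. The rows outside $S_s\cup S_t$ form at most three stretches. Together with $Z_s$ and $Z_t$ we have at most five blocks, at mutual distance more than $h$. Their joint law is within $4\beta(h)$ of the product law, and that of the three stretches is within $2\beta(h)$ of the product law. At a cost of $6\beta(h)$ we may therefore take $Z_s$, $Z_t$ and $F_{S_s\cup S_t}$ to be independent, in which case the expectation vanishes. The second moment is thus at most $C\beta(h)+o(1)$, with $C$ independent of $h$.

(b) Abbreviate $\Phi(z,F(x),F)$ to $\Phi[z,F]$, and let $\operatorname{av}$ be the average over $1\le t\le T-h$. Then
\begin{align*}
\E\Phi[Z_{T+1},F_\emptyset]&\approx\operatorname{av}\E\Phi[Z_{T+1},F_{S_t^+}]\approx\operatorname{av}\E\Phi[Z_t,F_{S_t^+}]\\
&\approx\operatorname{av}\E\Phi[Z_t,F_{S_t}]\approx\operatorname{av}\E\Phi[Z,F_{S_t}]\approx\E\Phi[Z,F_\emptyset],
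\end{align*}
where each error is at most $C\beta(h)+o(1)$. The first and last steps use Lemma~\ref{stable}(a), and the second uses Lemma~\ref{stable}(b). The third uses \eqref{noleak} for the argument $u$ and Lemma~\ref{stable}(a) for the argument $F$. The fourth holds because $Z_t$ and the rows outside $S_t$ are within $3\beta(h)$ of being independent.
\end{proof}

To treat unbounded responses we use a standard maximal inequality. Suppose that a class of functions bounded by one has at most $e^H$ restrictions to any $T$ points, where $H\ge1$. Then, for $1\le h\le T$,
\begin{equation}\label{VC}
\E\sup_g\Bigl|\frac1T\sum_{t=1}^Tg(Z_t)-\E g(Z)\Bigr|\le2\beta(h)+C\sqrt{hH/T}.
\end{equation}
For independent rows and $h=1$ this follows by symmetrization. In general, split the rows into residue classes modulo $h$. Berbee's lemma \cite{berbee} couples each class to an independent sequence so that each row is changed with probability at most $\beta(h)$. Below, $\mu_T$ is the empirical measure of $X_1,\dots,X_T$.

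\begin{lemma}\label{tails}
For any finite family of trees grown on one bootstrap sample, and all $u\ge2$,
\[
\E\max_G\mu_T(|G|>u)+\E\max_G\mu(|G|>u)+\max_G\PP(|G(X_{T+1})|>u)\le Cu^{-5},
\]
where $C$ depends only on the law of $(Z_t)$.
\end{lemma}

\begin{proof}
This is trivial for bounded $Y$. Otherwise choose $c>0$ such that $h=\lceil c\log u\rceil$ satisfies $\beta(h)\le Cu^{-5}$. Then choose $q\ge1$ so large that $\delta=u^{-q}$ satisfies $he^{2h}\delta^{1/4}\le Cu^{-5}$ and $1/\delta\ge24h^2$ for all $u\ge2$. By Jensen's inequality in each leaf,
\[
u^{2q}\,W(\{|G|>u\})\le\sum_tw_t|Y_t|^{2q}.
\]
Hence, outside an event of probability $C\delta$, all the sets $\{|G|>u\}$ have weight at most $\delta T$. If $\delta T<1$ they are empty, and we are done. Otherwise $T\ge24h^2$, and the sets belong to $\mathcal C_{\lfloor\delta T\rfloor}$, to which \eqref{VC} applies with $H=C\delta^{1/2}T$ by Lemma~\ref{count}.

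Using the independent case of \eqref{VC} for the bootstrap draws from $\mu_T$, we bound the first term by $C\delta^{1/4}$. A second use of \eqref{VC} bounds the second term by $2\beta(h)+Ch^{1/2}\delta^{1/4}$. For the third, take $\psi=\one\{|\cdot|>u\}$ and note that $F_{S_t^+}\le e^{2h+2}F_\emptyset$. Both parts of Lemma~\ref{stable} give
\[
\E F_\emptyset(X_{T+1})\le\frac{Che^{2h}}{\sqrt T}+2\beta(h)+2e^{2h+2}\,\E\mu_T(|G|>u).
\]
Since $T^{-1/2}\le\delta^{1/2}$, all three terms are at most $Cu^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\psi(u)=\max\{-M,\min\{u,M\}\}$ with $M\ge2$. Define $\tilde f$ and $\tilde f_t^\oob$ like $\hat f$ and $\hat f_t^\oob$, with $\psi(G_b)$ in place of $G_b$. By Lemma~\ref{tails}, the fourth moment of $G-\psi(G)$ is at most $C/M$ in each of the three senses appearing there. Jensen's inequality and the Cauchy--Schwarz inequality give
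\[
\frac1T\sum_t(\hat f_t^\oob-\tilde f_t^\oob)^2\le\sum_b\Bigl(\frac1T\sum_t\frac{U_{tb}}{B_t^2}\Bigr)^{1/2}\Bigl(\int(G_b-\psi(G_b))^4\,d\mu_T\Bigr)^{1/2}.
\]
For $T\ge2$ the variable $B_t$ is binomial with success probability at least $1/4$, so $\E[U_{tb}/B_t^2]\le C/B^2$. It follows that
\begin{equation}\label{clip}
\E\Bigl[\frac1T\sum_t(\hat f_t^\oob-\tilde f_t^\oob)^2+\int(\hat f-\tilde f)^2\,d\mu\Bigr]+\E\bigl(\hat f(X_{T+1})-\tilde f(X_{T+1})\bigr)^2\le\frac C{\sqrt M}.
\end{equation}
The same proof allows a maximum inside the first expectation, over any finite family of forests using the same bootstrap samples. Given the data, the trees are independent, and so
\begin{equation}\label{MC}
\E_*(\tilde f(x)-F_\emptyset(x))^2\le M^2/B,\qquad\E_*(\tilde f_t^\oob-F_{\{t\}}(X_t))^2\le CM^2/B .
\end{equation}
By \eqref{clip} and \eqref{MC}, we may replace $\hat f$ by $F_\emptyset$, $\hat f_t^\oob$ by $F_{\{t\}}(X_t)$, and the responses in the loss by their images under $\psi$. The mean square errors of these replacements vanish as $T\to\infty$ and then $M\to\infty$. Also, \eqref{clip} with $M=2$ shows that the expected losses in (a) are bounded. Part (a) now follows from the Cauchy--Schwarz inequality and both parts of Lemma~\ref{core}, with test function $(\psi(y)-\psi(u))^2$.

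For (b), let $\omega(d)=\E\sup_r\PP(r<Y\le r+d\mid X)$, which tends to zero as $d\downarrow0$ by \ref{A2}. For $|r-r'|\le d$,
\begin{equation}\label{equi}
|Q_F(r)-Q_{F'}(r')|\le\omega(2d)+\|F-F'\|_{L^1(\mu)}/d .
\end{equation}
Apply Lemma~\ref{core}(a), \eqref{clip} and \eqref{MC} to Lipschitz approximations of $\one\{y-u\le r\}$. Together with \eqref{equi}, this yields $\hat Q(r)-Q_{\hat f}(r)\to0$ in probability for each $r$. The convergence is uniform by monotonicity, \eqref{equi}, and the bound $Q_{\hat f}(-r)+1-Q_{\hat f}(r)\le R_T/r^2$ for $r>0$.

Let $g$ be continuous on $[0,1]$. By \eqref{equi}, Lemma~\ref{core}(b) applies to $\Phi(z,u,F)=g(Q_F(y-u))$. For every fixed $F$, the variable $Q_F(Y-F(X))$ is uniform on $[0,1]$. Using \eqref{clip} and \eqref{MC} again, we conclude that $Q_{\hat f}(Y_{T+1}-\hat f(X_{T+1}))$ is asymptotically uniform. The same is then true with $\hat Q$ in place of $Q_{\hat f}$. Since $r\ge\hat q_a$ is equivalent to $\hat Q(r)\ge a$, the coverage statement follows.
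\end{proof}

\begin{proof}[Proof of Corollary~\ref{tuning}]
Fix $k_0\ge2$. Theorem~\ref{main} covers the finitely many candidates with $k\le k_0$. For the others, the maximal version of \eqref{clip} allows us to clip trees and responses at level $M$, with an error that vanishes as $M\to\infty$ uniformly in $T$ and $k_0$. The clipped trees belong to the class $\mathcal G$ of functions bounded by $M$ that are constant on the leaves of some tree with at most $J=\lfloor T/k_0\rfloor$ leaves. After rounding to multiples of $MJ/T$, this class has at most $(4epT/J)^{2J}\le\exp(CT\log k_0/k_0)$ restrictions to $T$ points.

The loss $(\psi(y)-\tilde f(x))^2$ is an average of products $(\psi(y)-g(x))(\psi(y)-g'(x))$ with $g,g'\in\mathcal G$. By \eqref{VC}, the expected maximal difference between its average over the rows and its integral under $\pi$ is at most
\begin{equation}\label{gen}
CM^2\bigl(\beta(h)+\sqrt{h\log k_0/k_0}\bigr).
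\end{equation}
It remains to compare $\tilde f_t^\oob$ with $\tilde f(X_t)$. With $\bar U_{tb}=U_{tb}-e^{-1}$,
\[
e^{-1}\bigl(\tilde f_t^\oob-\tilde f(X_t)\bigr)=\frac1B\sum_b\bar U_{tb}\psi(G_b(X_t))-\tilde f_t^\oob\,\frac1B\sum_b\bar U_{tb}.
\]
Each of the two terms is bounded in modulus by an expression $|B^{-1}\sum_b\bar U_{tb}g_b(X_t)|$ with $g_b\in\mathcal G$. The average over $t$ of its square is at most
\[
\frac{M^2}B+\frac1{B^2}\sum_{b\ne b'}\sup_{g,g'\in\mathcal G}\frac1T\sum_t\bar U_{tb}\bar U_{tb'}g(X_t)g'(X_t).
\]
Condition on the data and $w^{b'}$. Under Poisson weights the $\bar U_{tb}$ are independent and centered. Rounding, Hoeffding's lemma and \eqref{poisson} then bound the expectation of each supremum by $CM^2\sqrt{\log k_0/k_0}$, as in the proof of Theorem~\ref{leak}. Take $h=\lfloor\sqrt{k_0}\rfloor$ in \eqref{gen}, and let $T$, $k_0$ and $M$ tend to infinity in this order. This proves the first assertion. The excess risk of $(\hat k,\hat v)$ is at most twice the maximum appearing there.
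\end{proof}

\end{document}
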